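# MINIMUM-NORM PENALTIES ON SAMPLED ARCHIVES: A POISSON LIMIT AND A CUBE-ROOT LAW AT REGULAR OPTIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Constraint-aware Adaptive Penalty (CAP) rule selects the smallest penalty vector under which no archived candidate outranks the best feasible one. We ask what this vector becomes as the archive grows. We study continuous problems with a unique regular optimum, searched by possibly adaptive proposals whose densities are bounded above and below and stabilize on average near that optimum. The penalty does not converge to the smallest exact penalty. It converges in distribution to the minimum-norm point of an explicit Poisson random set, and this limit has infinite mean. For a convex problem with one constraint and Lagrange multiplier $\mu$, the limit is $\mu/U$ with $U$ uniform. For unnormalized violations, we determine the typical size of the limit up to constant factors for all multipliers. For convex problems with $m\to\infty$ binding constraints and comparable multipliers, the limit concentrates on a vector proportional to their *cube roots*, with norm $\|\mu\|_{2/3}/\ln m$. Equal multipliers are thus overestimated by a factor $m/\ln m$. We also analyze violation normalization and alpha relaxation, and show that a vanishing offset of the frontier restores consistency.

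## 1 INTRODUCTION

Penalty methods let an evolutionary search compare feasible and infeasible candidates on one scale. CAP (Anonymous, 2027) removes the need to choose the weights by hand. It computes the vector of least Euclidean norm that keeps a feasible candidate at the top of the archive. Its authors motivate the minimum norm by observing that large penalties can make search conservative.

The rule looks like an estimator of a classical object. If the archive were the whole search space, it would return the smallest exact penalty. For a regular convex problem, this is the vector of Lagrange multipliers. One might therefore expect a large archive to give approximately the multipliers.

A one-dimensional example shows the obstacle. Maximize $\mu x$ subject to $x\le0$, using uniform samples from $[-1,1]$. If the samples nearest to zero are $-a$ and $b$, CAP returns $\mu(1+a/b)$. Both distances tend to zero, but their ratio does not. The error in the frontier is divided by a violation of the same order. With $m$ binding constraints, this happens in each of the $2^m-1$ infeasible orthants around the optimum, and one vector must handle all of them.

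We determine the combined effect. For a regular optimum (Assumption 1) and fixed-scale sampling (Assumption 2), our contributions are as follows:

1. We find the limit law of the CAP penalty. It depends only on the multipliers, the set of exact penalties, and the normalization exponent (Theorem 1).
2. We determine the order of the unnormalized limit for all multipliers (Theorem 2). For many comparable multipliers, we obtain its sharp size and direction, provided the smallest exact penalty is of lower order (Theorem 3).
3. We show that no alpha-relaxation schedule recovers the smallest exact penalty when all constraints bind and its entries are not all equal. A frontier offset recovers it without these extra conditions (Theorem 4).

## 2 RELATED WORK

Exact-penalty theory describes the weights for which penalized and constrained optima agree (Zangwill, 1967; Han & Mangasarian, 1979; Burke, 1991). At a regular solution, the multipliers give the local threshold. The analysis of CAP in Anonymous (2027) assumes an oracle that maximizes the penalized objective, and it concerns the best feasible value. We study the penalty itself, when candidates are sampled.

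In evolutionary computation, the advice to use a barely sufficient weight is known as the minimum penalty rule (Coello Coello, 2002). Runarsson & Yao (2000) identify the critical coefficients at which members of a population exchange ranks, and note their dependence on the population. Alessandroni et al. (2026) choose a scalar weight for approximate solvers modeled by a Gibbs distribution. These are the closest works in purpose. We know of no earlier limit law for the smallest sufficient penalty vector of a sample, or of a result on its growth with the number of constraints.

The closest methods come from boundary estimation. Linear programs determined by extreme observations have Poisson limits (Knight, 2001; Chernozhukov, 2005). The law $1/U$ also describes the inconsistency of the monotone density estimator at zero (Woodroofe & Sun, 1993). Theorem 1 follows this line of thought and uses the Poisson approximation for dependent events of Freedman (1974). Theorems 2 and 3 go beyond a fixed-dimensional limit by analyzing the limiting program as its dimension grows.

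## 3 SAMPLED CAP: FORMULATION AND THEORY

### 3.1 Problem Formulation

We maximize $f$ over $\mathcal F=\{x\in\mathcal X:v(x)\le0\}$, where $v=(v_1,\dots,v_K)$. The optimal value is $f^*$. Let $u=[v]_+$, and let $a(x)$ count the violated constraints. For a fixed $\beta\in[0,1)$, put

$$\tilde u(x)=\frac{u(x)}{\max\{1,a(x)\}^{\beta}},\qquad F_\lambda(x)=f(x)-\lambda^\top\tilde u(x).$$

The case $\beta=0$ is CAP, and $\beta=\frac12$ is the normalization used in CAP-Evolve. The exact-penalty set is

$$\Lambda^*=\{\lambda\in\mathbb R_+^K:F_\lambda\le f^*\text{ on }\mathcal X\}.$$

We write $\Lambda^\circ$ for its interior and $\lambda^\star$ for its minimum-norm point. Unmarked norms are Euclidean.

Given an archive $x_1,\dots,x_n$ with best feasible value $c_n$, define

$$C_n=\{\lambda\in\mathbb R_+^K:F_\lambda(x_i)\le c_n\ \text{for all }i\le n\},\qquad \lambda_n=\arg\min_{\lambda\in C_n}\|\lambda\|.\tag{1}$$

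Until a feasible point appears, we set $C_n=\mathbb R_+^K$.

**Assumption 1 (Regular optimum).** *The set $\mathcal X\subset\mathbb R^d$ is compact and is the closure of its interior. The functions $f,v$ are continuous. The constrained maximizer $x^*$ is unique and interior to $\mathcal X$, and $f,v$ are $C^1$ near it. The constraints that bind at $x^*$ are $v_1,\dots,v_m$, with $m\ge1$. Their gradients at $x^*$ are linearly independent, and*

$$\nabla f(x^*)=\sum_{j\le m}\mu_j\nabla v_j(x^*),\qquad \mu_1\ge\dots\ge\mu_m>0.$$

No second-order condition is required. Vectors in $\mathbb R^m$ are extended by zeros to $\mathbb R^K$. Lemma A.1 shows that $\Lambda^*$ is nonempty and that its members dominate $m^\beta\mu$.

We call the problem *convex* if $\mathcal X$ and all $v_j$ are convex and $f$ is concave. Then $f-\mu^\top v\le f^*$, so $K^\beta\mu\in\Lambda^*$. For convex problems with $\beta=0$, it follows that $\lambda^\star=\mu$.

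**Assumption 2 (Fixed-scale sampling).** *There are constants $q_-,q_+,\kappa>0$ with the following properties. Given the history, $x_i$ has a density $q_i$ with $q_-\le q_i\le q_+$ on $\mathcal X$. For every sequence $r_n\to0$,*

$$\sup_{\|x-x^*\|\le r_n}\Big|\frac1n\sum_{i\le n}q_i(x)-\kappa\Big|\to0\quad\text{in probability.}$$

This covers independent sampling from a continuous positive density. It also covers mutation by a fixed, jointly continuous, positive kernel whenever the parents converge to $x^*$. Proposition A.1 verifies this for selection under CAP's own fitness on convex problems with strictly concave $f$.

### 3.2 The Limiting Program

For nonempty $S\subseteq\{1,\dots,m\}$, let $W_S$ be the set of vectors in $\mathbb R_+^m$ with support $S$. Let $\nu$ be the measure that equals $|S|!$ times $|S|$-dimensional Lebesgue measure on each $W_S$. For $w\in W_S$, put

$$\psi_\lambda(w)=\sum_{j\in S}\Big(\frac{\lambda_j}{|S|^\beta\mu_j}-1\Big)w_j.$$

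**Definition 1 (Limiting penalty).** Let $E$ be a standard exponential variable. Given $E$, let $\Pi$ be a Poisson process with intensity $E\nu$. Define

$$D=\{\lambda\in\Lambda^*:\psi_\lambda(w)\ge1\text{ for all }w\in\Pi\},\qquad\lambda_\infty=\arg\min_{\lambda\in D}\|\lambda\|.$$

Informally, $E$ measures the error of the frontier. Each point of $\Pi$ represents an infeasible candidate near $x^*$.

### 3.3 Theory Overview

**Theorem 1 (Limit law).** *Under Assumptions 1 and 2, $\lambda_n$ converges in distribution to $\lambda_\infty$.*

**Corollary 1.** *Under the same assumptions:*

*(a) If $K=1$, then $\lambda_\infty$ has the law of $\max\{\lambda^\star,\mu_1/U\}$, where $U$ is uniform on $(0,1)$.*

*(b) For $j\le m$ and $t\ge1$, we have $\Pr(\lambda_{\infty,j}>t\mu_j)\ge1/t$. In particular, $\mathbb E\lambda_{\infty,j}=\infty$.*

*(c) If $\beta=0$ and $\lambda\in\Lambda^\circ$ is fixed, then the probability that $F_\lambda$ ranks a feasible candidate first converges to $\prod_{j\le m}(1-\mu_j/\lambda_j)$.*

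The next two results describe the size of $\lambda_\infty$. Define

$$V(\mu)=\min\Big\{\|\xi\|:\ \xi\in(0,\infty)^m,\ \ \sum_{j\le k}\frac{\mu_j}{\xi_j}\le\ln(k+1)\ \text{ for all }k\le m\Big\}.$$

**Theorem 2 (Order for arbitrary multipliers).** *For every $\varepsilon\in(0,1)$ there is a constant $M$, depending only on $\varepsilon$, such that under Assumption 1 with $\beta=0$,*

$$\Pr\Big(\frac1M\le\frac{\|\lambda_\infty\|}{\|\lambda^\star\|+V(\mu)}\le M\Big)\ge1-\varepsilon .$$

For the sharp result, let $m\ge2$, write $\|\mu\|_{2/3}=(\sum_j\mu_j^{2/3})^{3/2}$, and set

$$\pi_j=\frac{\mu_j^{2/3}}{\sum_i\mu_i^{2/3}},\qquad Y_m=e^{-\beta}\Big(\frac{\ln m}{1-\beta}\Big)^{1-\beta},\qquad\bar\lambda_j=\frac{\mu_j^{1/3}\sum_i\mu_i^{2/3}}{Y_m}.$$

Thus $\|\bar\lambda\|=\|\mu\|_{2/3}/Y_m$, and $Y_m=\ln m$ when $\beta=0$.

**Theorem 3 (Cube-root law).** *Fix $\beta\in[0,1)$, and consider problems satisfying Assumption 1 with $m\to\infty$. Suppose that $\max_j\pi_j=m^{-1+o(1)}$ and $\|\lambda^\star\|=o(\|\bar\lambda\|)$. Then*

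$$\frac{\|\lambda_\infty-\bar\lambda\|}{\|\bar\lambda\|}\to0\quad\text{in probability.}$$

The first hypothesis holds if $\mu_1/\mu_m$ is bounded. For convex problems with $\beta=0$ or $K=O(m)$, it implies the second, because $K^\beta\mu_j/\bar\lambda_j=K^\beta Y_m\pi_j\to0$ uniformly in $j$.

The cube root comes from Hölder's inequality,

$$\|\mu\|_{2/3}\le\|\lambda\|\sum_{j\le m}\frac{\mu_j}{\lambda_j},\tag{2}$$

which is tight when $\lambda_j\propto\mu_j^{1/3}$.

The same inequality measures the benefit of adapting to the archive. Let $\beta=0$. By Corollary 1(c), a fixed penalty in $\Lambda^\circ$ that ranks a feasible candidate first with limiting probability $p$ has norm at least $\|\mu\|_{2/3}/\ln(1/p)$. For constant $p$, in the setting of Theorem 3, CAP improves on this bound by a factor of order $\ln m$.

Appendix A contains all proofs.

## 4 CONSEQUENCES FOR THE CAP-EVOLVE HEURISTICS

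**Violation normalization.** Consider convex problems in which all $K=m$ constraints bind with multiplier one. Table 1 evaluates Theorem 3. Square-root normalization reduces the overshoot relative to the smallest exact penalty, but the overshoot remains unbounded.

Table 1: Penalty per constraint as $m\to\infty$.

| Normalization | Smallest exact penalty | Sampled limit $\bar\lambda_j$ | Ratio |
|---|---|---|---|
| None | $1$ | $m/\ln m$ | $m/\ln m$ |
| Square root | $\sqrt m$ | $m\sqrt{e/(2\ln m)}$ | $\sqrt{em/(2\ln m)}$ |

**Alpha relaxation.** CAP-Evolve gives each infeasible candidate with $f(x)>c_n$ the difficulty $(f(x)-c_n)/\|\tilde u(x)\|$. It deletes the most difficult rows before solving (1). Since the overshoot is caused by rows with tiny violations, one might hope to remove it in this way. This fails in general, because one difficulty threshold cannot serve coordinates of different sizes. Raising the frontier succeeds.

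**Theorem 4 (Relaxation and offset).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $\lambda_j^\star<\|\lambda^\star\|/\sqrt K$ for some $j\le m$. Let $\lambda_n'$ solve (1) after deleting any number of the most difficult rows, where the number may depend on the archive. There are $\delta,p>0$, independent of the deletion schedule, such that*

$$\liminf_n\Pr(\|\lambda'_n-\lambda^\star\|\ge\delta)\ge p.$$

*(b) Let $\lambda_n''$ solve (1) with $c_n$ replaced by $c_n+\epsilon_n$, where $\epsilon_n\downarrow0$ and $n\epsilon_n^d\to\infty$. Then $\lambda_n''\to\lambda^\star$ in probability.*

The hypothesis of (a) holds whenever $K=m$ and the entries of $\lambda^\star$ are not all equal.

## 5 DISCUSSION AND CONCLUSION

Keeping a feasible candidate on top and learning the multipliers are incompatible goals in this model. Consider a convex problem with $\beta=0$ and any penalty rule that converges in probability to $\mu$. With probability tending to one, it lies below $\mu+\delta\mathbf 1$. Applying Corollary 1(c) and letting $\delta\to0$ shows that it ranks a feasible candidate first with probability tending to zero. CAP pursues the first goal, and Theorems 2 and 3 give the cost.

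These results are asymptotic, and we report no experiments. The archive size tends to infinity before $m$ does, and we prove no rate in $n$. Assumption 2 excludes shrinking mutation scales. It also excludes generated programs that call a numerical solver and land exactly on the constraint boundary. The behavior of the penalty in those settings remains open.

## A COMPLETE THEORY AND PROOFS

### A.1 Setup and Common Properties

By the inverse function theorem, there are $C^1$ coordinates $(t,z)\in\mathbb R^m\times\mathbb R^{d-m}$ centered at $x^*$ with $t_j=\mu_jv_j(x)$. On a small open box, the other constraints hold strictly, so feasibility means $t\le0$. Put $g(z)=f^*-f(0,z)\ge0$.

Extend $\psi_\lambda$ to $\mathbb R^m$ by $\psi_\lambda(0)=0$ and

$$\psi_\lambda(t)=\psi_\lambda([t]_+)+\|[-t]_+\|_1.$$

At the origin, $\partial f/\partial t_j=1$ for every $j$. By the mean value theorem, for every $\eta>0$ there is a box on which, for all $\lambda$,

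$$\big|f^*-F_\lambda(t,z)-g(z)-\psi_\lambda(t)\big|\le\eta\|t\|_1.\tag{A.1}$$

**Lemma A.1.** *(i) The set $\Lambda^*$ is nonempty, and its members satisfy $\lambda\ge m^\beta\mu$.*

*(ii) If $\lambda\in\Lambda^\circ$, then $\sup_{\mathcal X\setminus N}F_\lambda<f^*$ for every open neighborhood $N$ of $x^*$.*

*(iii) If $\lambda\in\mathbb R^K_+\setminus\Lambda^*$, then $\{F_\lambda>f^*+\delta\}$ has positive volume for some $\delta>0$.*

*Proof.* (i) If $\lambda\ge2m^\beta\mu$, then $\psi_\lambda(t)\ge\|t\|_1$. By (A.1), $F_\lambda\le f^*$ on a fixed box $N$. The compact set $\{f\ge f^*\}\setminus N$ contains no feasible point, so $\|u\|_1$ is bounded away from zero there. Hence a large multiple of $\mathbf 1$ lies in $\Lambda^*$.

Now let $\lambda\in\Lambda^*$. Apply (A.1) with $z=0$ and $t\to0$ along rays in $(0,\infty)^m$. This gives $\psi_\lambda\ge0$ on that orthant, so $\lambda\ge m^\beta\mu$.

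(ii) For some $\epsilon>0$ we have $\lambda-\epsilon\mathbf 1\in\Lambda^*$. Therefore

$$F_\lambda\le\min\{f,\ f^*-\epsilon K^{-\beta}\|u\|_1\}.$$

The right side is continuous and is less than $f^*$ except at $x^*$.

(iii) Choose $x$ with $F_\lambda(x)>f^*$. It is infeasible, and nearby points $x'$ have $a(x')\ge a(x)$. Thus $F_\lambda(x')\ge f(x')-\lambda^\top u(x')/a(x)^\beta$. The claim follows by continuity, since nonempty relatively open subsets of $\mathcal X$ have positive volume. □

Write $A_\lambda=\{w\in\mathbb R_+^m\setminus\{0\}:\psi_\lambda(w)<1\}$. For $\lambda\ge m^\beta\mu$, it is convenient to use the variables $y_j=\mu_j/\lambda_j$.

For any $y\in[0,m^{-\beta}]^m$, let $A(y)$ consist of the nonzero $w\ge0$ whose support $S$ lies in $\operatorname{supp}y$ and which satisfy

$$\sum_{j\in S}\Big(\frac1{|S|^\beta y_j}-1\Big)w_j<1.$$

This set increases with $y$ and equals $A_\lambda$ when $y_j=\mu_j/\lambda_j$. The formula for the volume of a simplex gives

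$$Z(y):=\nu(A(y))=\sum_{\varnothing\ne S\subseteq\operatorname{supp}y}\ \prod_{j\in S}\frac{|S|^\beta y_j}{1-|S|^\beta y_j}\in[0,\infty].\tag{A.2}$$

For $\beta=0$, this becomes

$$Z(y)=\prod_j(1-y_j)^{-1}-1\ \ge\ e^{\sum_jy_j}-1.\tag{A.3}$$

Since $Z(y)\to0$ as $y\to0$, the set $D$ is almost surely nonempty. It is closed, convex and upward closed, so $\lambda_\infty$ is well defined.

**Proposition A.1 (A closed-loop example).** *Let Assumption 1 hold for a convex problem with strictly concave $f$, and let $\beta=0$. Fix $k$. Draw $x_{n+1}$ from a fixed, jointly continuous, positive kernel on $\mathcal X$, given a parent $p_n$ chosen among the $k$ best candidates under $F_{\lambda_n}$. Then Assumption 2 holds.*

*Proof.* The kernel is bounded above and below, so the archive is almost surely dense. The $k$-th best feasible value then tends to $f^*$, and hence $\liminf F_{\lambda_n}(p_n)\ge f^*$.

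Fix $j\le m$ and $\epsilon>0$. Consider the point with $t_j=\delta$, all other $t_i=-\delta^2$, and $z=0$. For small $\delta$, all points near it violate only constraint $j$ and satisfy $f-f^*>(\mu_j-\epsilon)u_j$. One of them is eventually sampled, so $\liminf\lambda_{n,j}\ge\mu_j$.

It follows that $F_{\lambda_n}\le f-\mu^\top v+o(1)$ uniformly. The function $f-\mu^\top v$ has the unique maximizer $x^*$, with value $f^*$. Thus $p_n\to x^*$, and uniform continuity of the kernel completes the proof. □

### A.2 The Limit Law

Fix a nonempty finite set $\mathcal L\subset\Lambda^\circ$. Put

$$F=\max_{\lambda\in\mathcal L}F_\lambda,\qquad A=\bigcup_{\lambda\in\mathcal L}A_\lambda.$$

Let $G(\Delta)$ be the volume of $\{x\in\mathcal F:f(x)>f^*-\Delta\}$. Let $H_S(\Delta)$ be the volume of the points that violate exactly the constraints in $S$ and satisfy $F>f^*-\Delta$.

By Lemma A.1(ii), these sets shrink to $x^*$ as $\Delta\downarrow0$. Since $\nabla f(x^*)\ne0$, level sets of $f$ near $x^*$ are null, so $G$ is continuous near zero. Since $f$ is locally Lipschitz, $G(\Delta)\ge c\Delta^d$ for some $c>0$ and all small $\Delta$.

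**Lemma A.2.** *As $\Delta\downarrow0$, we have $H_S(\Delta)/G(\Delta)\to\nu(A\cap W_S)$.*

*Proof.* The function $\psi=\min_{\lambda\in\mathcal L}\psi_\lambda$ is positively homogeneous. By Lemma A.1(i) and $\mathcal L\subset\Lambda^\circ$, it is at least a positive multiple of $\|t\|_1$. Given $\eta\in(0,1)$, (A.1) therefore yields a box on which

$$g+(1-\eta)\psi\le f^*-F\le g+(1+\eta)\psi.$$

We may also assume that the Jacobian varies by a factor of at most $1+\eta$ on this box. For small $\Delta$, all the sets in question lie in it.

Let $O_S$ be the orthant whose positive coordinates are $S$, and put $b_S=\operatorname{vol}\{t\in O_S:\psi(t)<1\}$. For $\sigma=1\pm\eta$ and small $\Delta$, homogeneity gives

$$\operatorname{vol}\{(t,z):t\in O_S,\ g(z)+\sigma\psi(t)<\Delta\}=\sigma^{-m}b_S\int(\Delta-g(z))_+^m\,dz.$$

Here $z$ ranges over the box, and the integral means $\Delta^m$ if $d=m$. The integral is the same for all $S$, including $S=\varnothing$. Letting $\eta\to0$ shows that $H_S/G\to b_S/b_\varnothing$.

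Finally, $b_\varnothing=1/m!$. With $s=|S|$,

$$b_S=\operatorname{vol}_s(A\cap W_S)\int_{\mathbb R_+^{m-s}}(1-\|r\|_1)_+^s\,dr=\operatorname{vol}_s(A\cap W_S)\,\frac{s!}{m!}.\qquad\square$$

**Lemma A.3.** *Let $\mathcal S$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, and put $\zeta=\sum_{S\in\mathcal S}\nu(A\cap W_S)$. Consider the archived points whose set of violated constraints lies in $\mathcal S$. The probability that all of them satisfy $F\le c_n$ tends to $1/(1+\zeta)$.*

*Proof.* Let $\Delta_n=f^*-c_n$, and let $\Delta_n'$ be the minimum of $f^*-F$ over the points considered. We use the value $+\infty$ when the relevant points are absent. For $r>0$ and large $n$, let $\delta_n(r)$ be the least solution of $\kappa nG(\delta)=r$.

Fix $r,r'>0$. The event

$$\{\kappa nG(\Delta_n)\ge r,\ \ \kappa nG(\Delta'_n)\ge r'\}$$

says that the archive misses a deterministic set $B_n$ of volume $G(\delta_n(r))+\sum_{S\in\mathcal S}H_S(\delta_n(r'))$. This set shrinks to $x^*$. By Lemma A.2, $\kappa n\operatorname{vol}(B_n)\to r+\zeta r'$.

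Put $p_i=\int_{B_n}q_i$. Successive conditioning gives

$$\mathbb E\prod_{i\le n}\frac{\mathbf 1\{x_i\notin B_n\}}{1-p_i}=1.$$

By Assumption 2, $p_i=O(1/n)$ uniformly, and $\sum_ip_i\to r+\zeta r'$ in probability. Hence $\prod_i(1-p_i)^{-1}$ is bounded and converges in probability to $e^{r+\zeta r'}$. The probability of missing $B_n$ therefore tends to $e^{-r-\zeta r'}$.

Thus $\kappa nG(\Delta_n)$ and $\kappa nG(\Delta_n')$ converge jointly to independent exponentials of rates $1$ and $\zeta$. The function $G$ is monotone and the limit has no ties. Consequently $\Pr(\Delta_n\le\Delta_n')\to1/(1+\zeta)$. □

**Lemma A.4.** *Let $Q_n$ and $Q$ be random nonempty, closed, convex, upward closed subsets of $\mathbb R_+^K$. Suppose that $\Pr(\mathcal L\subset Q_n)\to\Pr(\mathcal L\subset Q)$ for every finite $\mathcal L\subset(0,\infty)^K\setminus\partial\Lambda^*$. Then the minimum-norm points converge in distribution.*

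*Proof.* Choose a countable dense set $\mathcal T\subset(0,\infty)^K$ that avoids $\partial\Lambda^*$. Each set of the stated type is the closure of its intersection with $\mathcal T$. By inclusion–exclusion, the indicators of $Q_n$ converge in distribution in $\{0,1\}^{\mathcal T}$ to that of $Q$. It remains to show that the minimum-norm point is a continuous function of the indicator.

Suppose the indicators of deterministic sets $Q_n$ converge pointwise on $\mathcal T$ to that of $Q$. Let $p_n$ and $p$ be the minimum-norm points. Every point of $Q\cap\mathcal T$ eventually lies in $Q_n$, so $\limsup\|p_n\|\le\|p\|$.

Let $p'$ be a cluster point of $(p_n)$. Every point of $\mathcal T$ strictly above $p'$ lies in infinitely many $Q_n$, and hence in $Q$. Thus $p'\in Q$, which forces $p'=p$. □

*Proof of Theorem 1.* Let $\mathcal L$ be finite and avoid $\partial\Lambda^*$. If $\mathcal L\not\subset\Lambda^*$, then Lemma A.1(iii) and $q_i\ge q_-$ give

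$$\Pr(\mathcal L\subset C_n)\to0=\Pr(\mathcal L\subset D).$$

Otherwise $\mathcal L\subset\Lambda^\circ$. We have $c_n\to f^*$ in probability. By Lemma A.1(ii), with probability tending to one, every point that violates a nonbinding constraint satisfies $F\le c_n$. Applying Lemma A.3 to all nonempty $S$ gives

$$\Pr(\mathcal L\subset C_n)\to\frac1{1+\nu(A)}=\mathbb E\,e^{-E\nu(A)}=\Pr(\mathcal L\subset D).\tag{A.4}$$

Lemma A.4 completes the proof. □

*Proof of Corollary 1.* Let $w$ be the coordinate of the first point of $\Pi$ on the ray $W_{\{j\}}$. Then $\Pr(w>r)=1/(1+r)$, so $1+1/w$ has the law of $1/U$. The points on this ray impose exactly the condition $\lambda_j\ge\mu_j(1+1/w)$. This proves (a) and (b). Part (c) follows from (A.3) and (A.4). □

### A.3 Order for Arbitrary Multipliers

Let $\underline Z(L)$ be the infimum of $Z(y)$ over $y\in[0,m^{-\beta}]^m$ with $\sum_jy_j=L$. The next lemma limits what can be gained by choosing the penalty after seeing $\Pi$.

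**Lemma A.5.** *For integers $1\le k\le m$ and $L\ge1$,*

$$\Pr\Big(\sum_{j\le k}\frac{\mu_j}{\lambda_{\infty,j}}\ge L+1\ \Big|\ E\Big)\le\big(e(L+1)\big)^k\,e^{-E\underline Z(L)}.$$

*Proof.* Suppose the event occurs, and put $y_j=\mu_j/\lambda_{\infty,j}$. Round the first $k$ coordinates down to multiples of $1/k$, and set the others to zero. The sum is still at least $L$. Decrease it in steps of $1/k$ to obtain a vector $y'\le y$ with sum exactly $L$.

Since $A(y')\subseteq A(y)$, the process $\Pi$ misses $A(y')$. For each fixed $y'$, this has conditional probability at most $e^{-E\underline Z(L)}$. There are at most $\binom{kL+k}{k}\le(e(L+1))^k$ possible vectors $y'$. □

*Proof of Theorem 2.* Write $V=V(\mu)$.

**Lower bound.** Put $e_0=\varepsilon/4$, so that $\Pr(E<e_0)\le\varepsilon/4$. For $B\ge2$, let $L_k=\lceil B\ln(k+1)\rceil$. Using (A.3) for the second inequality, we have

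$$k\ln\big(e(L_k+1)\big)\le(B+2)k^2,\qquad\underline Z(L_k)\ge(k+1)^B-1\ge2^{B-2}k^2.$$

On $\{E\ge e_0\}$, the bounds in Lemma A.5 therefore sum to at most

$$\sum_{k\ge1}\exp\big(-(e_02^{B-2}-B-2)k^2\big).$$

Choose $B=B(\varepsilon)$ so that this is at most $\varepsilon/4$. With probability at least $1-\varepsilon/2$, all $k\le m$ then satisfy

$$\sum_{j\le k}\mu_j/\lambda_{\infty,j}\le L_k+1\le(B+3)\ln(k+1).$$

Hence $(B+3)\|\lambda_\infty\|\ge V$. Also $\|\lambda_\infty\|\ge\|\lambda^\star\|$, since $D\subseteq\Lambda^*$.

**Upper bound.** We start from a multiple of the vector defining $V$. We then repair each violated row through its coordinate with the smallest multiplier.

Let $\xi$ attain $V$, and put $\theta_j=4\xi_j/\mu_j$. Define

$$T_j=\sup\Big\{\frac{(1-\sum_{i<j}\theta_iw_i)_+}{w_j}:\ w\in\Pi,\ \max\operatorname{supp}w=j\Big\}.$$

If $T_j>t$, then some such $w$ satisfies $\sum_{i<j}\theta_iw_i+tw_j<1$. The expected number of these points is

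$$\frac1t\prod_{i<j}\Big(1+\frac1{\theta_i}\Big)\le\frac1t\exp\Big(\frac14\sum_{i<j}\frac{\mu_i}{\xi_i}\Big)\le\frac{j^{1/4}}t.$$

Thus $\Pr(T_j>t)\le j^{1/4}/t$. Set

$$\hat\lambda=\lambda^\star+\mu+4\xi+(\mu_jT_j)_{j\le m}.$$

If $w\in\Pi$ has last index $j$, then $\psi_{\hat\lambda}(w)\ge\sum_{i<j}\theta_iw_i+T_jw_j\ge1$. Therefore $\hat\lambda\in D$.

Put $R=\sum_j\mu_jj^{1/4}$. Integrating the tail bound gives $\mathbb E\min\{\mu_jT_j,h\}^2\le2h\mu_jj^{1/4}$. Markov's inequality, applied to the sum of these truncated squares, yields

$$\Pr\Big(\sum_j(\mu_jT_j)^2\ge h^2\Big)\le\frac{2R}h.$$

Applying (2) to the first $k$ coordinates of $\mu$ and $\xi$ gives $k^{3/2}\mu_k\le V\ln(k+1)$. Hence

$$\|\mu\|\le R\le c_0V,\qquad c_0=\sum_{k\ge1}k^{-5/4}\ln(k+1)<\infty.$$

Take $h=4R/\varepsilon$. With probability at least $1-\varepsilon/2$,

$$\|\lambda_\infty\|\le\|\hat\lambda\|\le\|\lambda^\star\|+(c_0+4+4c_0/\varepsilon)V.\qquad\square$$

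### A.4 The Cube-Root Law

We show that the threshold lies where the expected number of violated rows is $m^{1+o(1)}$. Above this level, Lemma A.5 excludes every penalty. Below it, the violated rows can be repaired at negligible cost.

**Lemma A.6.** *Fix $\sigma>0$ and put $\gamma=\sigma^{1/(1-\beta)}$. Take any sequence of vectors $y\in[0,m^{-\beta}]^m$ with $\sum_jy_j=(\sigma+o(1))Y_m$. Then $Z(y)\ge m^{\gamma-o(1)}$. If also $m^\beta\max_jy_j\to0$, then $Z(y)\le m^{\gamma+o(1)}$.*

*Proof.* For $Y>0$, put $s_Y=(e^\beta Y)^{1/(1-\beta)}$ and

$$\phi_Y(s)=(eYs^{\beta-1})^s=(es_Y/s)^{(1-\beta)s}.$$

The maximum of $\phi_Y$ is $e^{(1-\beta)s_Y}$, attained at $s_Y$. If $Y=(\sigma+o(1))Y_m$, then $(1-\beta)s_Y=(\gamma+o(1))\ln m$. From now on, let $Y=\sum_jy_j$.

For $\beta=0$, the lower bound is (A.3). For $\beta>0$, take $s=\lceil s_Y\rceil=O(\ln m)$. Choosing $s$ distinct indices one at a time shows that

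$$s!\sum_{|S|=s}\prod_{j\in S}y_j\ge(Y-sm^{-\beta})^s.$$

By (A.2) and Stirling's formula,

$$Z(y)\ge\frac{s^{\beta s}(Y-sm^{-\beta})^s}{s!}=\phi_Y(s)e^{-o(s)}=m^{\gamma-o(1)}.$$

For the upper bound, put $Y'=Y/(1-m^\beta\max_jy_j)=(\sigma+o(1))Y_m$. The sets of size $s$ contribute at most $(s^\beta Y')^s/s!\le\phi_{Y'}(s)$ to (A.2). There are $O(\ln m)$ values $s<2es_{Y'}$, and each contributes at most $m^{\gamma+o(1)}$. Each remaining value contributes at most $2^{-(1-\beta)s}$. □

*Proof of Theorem 3.* Write $\pi_*=\max_j\pi_j$.

**Lower bound.** Fix $\sigma>1$, so that $\gamma>1$. Apply Lemma A.5 with $k=m$ and $L=\lceil\sigma Y_m\rceil$. Lemma A.6 holds for every sequence of vectors, so $\underline Z(L)\ge m^{\gamma-o(1)}$. The conditional probability in Lemma A.5 is therefore at most

$$\exp\big(O(m\ln\ln m)-Em^{\gamma-o(1)}\big).$$

This tends to zero for every $E>0$, so the unconditional probability also tends to zero. By (2), with probability tending to one, $\|\lambda_\infty\|\ge\|\mu\|_{2/3}/(L+1)$. Since $\sigma>1$ was arbitrary,

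$$\|\lambda_\infty\|\ge(1-o_P(1))\|\bar\lambda\|.\tag{A.5}$$

**Repair.** Now fix $\sigma\in(0,1)$, so that $\gamma<1$. Put $\lambda^0=\bar\lambda/\sigma$. Then

$$y_j=\mu_j/\lambda^0_j=\sigma Y_m\pi_j,\qquad(\lambda_j^0)^2=\pi_j\|\lambda^0\|^2.$$

Because $\beta<1$, we have $m^\beta\max_jy_j\to0$. Lemma A.6 gives $Z(y)\le m^{\gamma+o(1)}$.

For each of the finitely many $w\in\Pi\cap A(y)$, let $t_w=\psi_{\lambda^0}(w)\in(0,1)$. Define $\lambda^1_j$ as the largest of $\lambda_j^0$ and the numbers $\lambda^0_j/t_w$ with $w_j>0$. This multiplies every coefficient in the row of $w$ by at least $1/t_w$. Hence $\psi_{\lambda^1}\ge1$ on all of $\Pi$, and $\lambda^1+\lambda^\star\in D$. Moreover,

$$\frac{\|\lambda^1-\lambda^0\|^2}{\|\lambda^0\|^2}\le\sum_w\rho_w,\qquad\rho_w=\pi_*\,|\operatorname{supp}w|\,(t_w^{-1}-1)^2.$$

Let $w$ be uniform in the simplex $A(y)\cap W_S$, and put $s=|S|$. Then $\Pr(t_w\le\tau)=\tau^s$ for $\tau\in[0,1]$. If $s\ge3$, then

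$$\mathbb E\rho_w\le\pi_*s\,\mathbb E(t_w^{-2}-1)=\frac{2s\pi_*}{s-2}\le6\pi_*.$$

If $s\le2$, then $\Pr(\rho_w>h)\le\sqrt{2\pi_*/h}$, so $\mathbb E\min\{\rho_w,1\}\le3\sqrt{\pi_*}$. The simplices with $s\le2$ have total $\nu$-measure $O(Y_m^2)$. The mean measure of $\Pi$ is $\nu$, so

$$\mathbb E\sum_w\min\{\rho_w,1\}\le6\pi_*m^{\gamma+o(1)}+O(Y_m^2\sqrt{\pi_*})\to0.$$

Thus $\sum_w\rho_w\to0$ in probability. Since $\|\lambda^\star\|=o(\|\bar\lambda\|)$ and $\sigma<1$ was arbitrary,

$$\operatorname{dist}(\bar\lambda,D)=o_P(\|\bar\lambda\|).\tag{A.6}$$

**Direction.** Let $\hat\lambda$ be the point of $D$ nearest to $\bar\lambda$. Since $\lambda_\infty$ is the projection of the origin onto $D$,

$$\|\hat\lambda-\lambda_\infty\|^2\le\|\hat\lambda\|^2-\|\lambda_\infty\|^2.$$

By (A.5) and (A.6), the right side is $o_P(\|\bar\lambda\|^2)$. The triangle inequality and (A.6) finish the proof. □

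### A.5 Relaxation and Offset

*Proof of Theorem 4.* (a) Choose $\lambda_j^\star<\tau_1<\tau_2<\|\lambda^\star\|/\sqrt K$. Let $d_n$ be the largest difficulty among the rows that violate only constraint $j$, or zero if there are none.

For every $\tau>\lambda_j^\star$, there is a vector $\lambda\in\Lambda^\circ$ with $\lambda_j=\tau$. Lemma A.3, with $\mathcal L=\{\lambda\}$ and $\mathcal S=\{\{j\}\}$, gives $\Pr(d_n\le\tau)\to1-\mu_j/\tau$. Hence

$$\Pr(\tau_1<d_n\le\tau_2)\to p:=\frac{\mu_j}{\tau_1}-\frac{\mu_j}{\tau_2}>0.$$

On this event, consider a row attaining $d_n$. If it is kept, then $\lambda'_{n,j}>\tau_1$. If it is deleted, every kept row has difficulty at most $\tau_2$. Since $\|\tilde u\|_1\ge\|\tilde u\|$, the vector $\tau_2\mathbf 1$ then satisfies all kept rows, and $\|\lambda_n'\|\le\tau_2\sqrt K$. In both cases,

$$\|\lambda_n'-\lambda^\star\|\ge\delta:=\min\{\tau_1-\lambda_j^\star,\ \|\lambda^\star\|-\tau_2\sqrt K\}>0.$$

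(b) We have

$$\Pr(c_n+\epsilon_n<f^*)\le(1-q_-G(\epsilon_n))^n\to0,$$

because $G(\epsilon_n)\ge c\epsilon_n^d$. Thus, with probability tending to one, every member of $\Lambda^*$ satisfies the offset program. By Lemma A.1(iii), each fixed $\lambda\notin\Lambda^*$ fails it with probability tending to one. Lemma A.4 with $Q=\Lambda^*$ gives convergence in distribution to the constant $\lambda^\star$, and hence convergence in probability. □
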